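# The Tightest Bounds for Jensen's Gap from a Finite Sample, with Applications to Nonsmooth Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computable bounds for Jensen's gap enclose $f(\mathbb EX)$ between the expectations of two statistics of $n$ independent draws of $X$. We determine how narrow such an enclosure can be. Over distributions with variance at most $\sigma^2$, the smallest width is twice the uniform distance from $f$ to the entire functions of exponential type $n/\sigma$, up to an arbitrarily small relative change of the type and an exponentially small remainder. This holds for every bounded, every Lipschitz and every power function. The optimal bounds are valid for all distributions with a finite mean, and they adapt to the variance. For $f(x)=|x|$ the optimal width is $(2\beta+o(1))\sigma/n$, where $\beta=0.2801\ldots$ is Bernstein's constant. We also prove a Jensen inequality of arbitrary order whose error is a power of the variance. Finally, we obtain exact minimax constants for averages of a Lipschitz function of many means, including the $\ell_1$ norm of an unrestricted normal mean vector.

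## 1 Introduction

For convex $f$, Jensen's inequality [10] gives the sign of *Jensen's gap*
$$\mathcal{JG}(f,X)=\mathbb E\{f(X)\}-f(\mathbb EX),\tag{1}$$
but not its size. The first term has an unbiased estimator based on one draw of $X$. The second usually has none based on any fixed number of draws. In variational inference and elsewhere, one therefore looks for statistics $L$ and $U$ such that
$$\mathbb E\{L(X_1,\dots,X_n)\}\le f(\mathbb EX)\le \mathbb E\{U(X_1,\dots,X_n)\},\tag{2}$$
where the $X_i$ are independent copies of $X$. We call $(L,U)$ an *$n$-sample bracket* for $f$ if both statistics are integrable and (2) holds for every integrable $X$. Its *width* is $\mathbb E(U-L)$. Subtracting a bracket from $f(X_1)$ gives bounds for (1) of the same width.

Struski et al. [21] derived inequalities of the form (2) from tangent lines. Mazur, Dziarmaga, Kościelniak and Struski [17] used Taylor polynomials of any order and tightened the results with sample means. Their work raises the question of where such improvements end: for a given $f$ and $n$, which bounds are the tightest?

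In this paper we answer this question under a variance constraint. Put
$$\mathcal W_n(f,\sigma)=\inf_{(L,U)}\ \sup_{\operatorname{var}X\le\sigma^2}\mathbb E(U-L),$$
and let $A_\tau(f)$ be the uniform distance on $\mathbb R$ from $f$ to the entire functions of exponential type at most $\tau$. Our main result (Theorem 2) gives, for every $\varepsilon\in(0,1)$ and all large $n$,
$$2A_{(1+\varepsilon)n/\sigma}(f)-Ce^{-cn}\le \mathcal W_n(f,\sigma)\le 2A_{(1-\varepsilon)n/\sigma}(f)+Ce^{-cn}.\tag{3}$$
Thus $n$ draws resolve the frequencies of $f$ below $n/\sigma$ and no others. The lower estimate uses only two-point distributions, so unknown location, unbounded support and heavy tails cost nothing in the leading term. We also prove a higher order Jensen inequality based on interpolation at random nodes (Theorem 1). Theorem 3 shows how the frequency limit changes when the expectations in (2) are replaced by averages over a finite dataset.

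## 2 Related Work

The relation between Jensen's gap, $f''$ and the variance goes back to Hölder [9]. Refinements using Taylor expansions or moments appear in [7, 14, 16, 17, 21], and those of high order involve moments of high order. Sample means are the basis of importance-weighted bounds [4]. Their bias can be reduced by the jackknife [20]. It can also be reduced by estimating Taylor terms with products of independent draws [6, 12], a device that we use below. These corrections do not in general preserve the inequalities (2).

For Bernoulli draws, the expectation of a statistic is a polynomial of degree $n$ in the mean, so bias is a polynomial approximation error [11]. This yields the rates $1/n$ and $1/\sqrt{n\log N}$ for learning a population of $N$ binomial parameters [22, 25]. The recent preprint [26] obtains the minimax order for a distribution of means under moment assumptions, by extending binomial statistics to real observations. We therefore do not claim these orders as new. Our contribution is the exact frequency limit, for each function separately, with bounds valid for all distributions. For Gaussian observations, approximation and pairs of least favorable priors were introduced in [15] and developed in [5], and Section 4.2 follows that scheme.

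We borrow zonal polynomial kernels on the sphere from approximation theory [18]. Limit relations between polynomial and entire approximation originate with Bernstein [2, 23]. Nikol'skii's pointwise estimate [19] is the two-point prototype of our adaptation to the variance. The scale $\sigma/n$ also occurs in quantum mean estimation [13], which likewise works with square roots of probabilities.

## 3 Theory

Throughout, $\mu=\mathbb EX$, $\|\cdot\|$ is the supremum norm on $\mathbb R$, and $\hat h(\xi)=\int h(x)e^{-i\xi x}dx$. The positive constants $c,C$ may change from line to line.

Let $\mathcal E_\tau$ be the set of entire functions of exponential type at most $\tau$ that are real on $\mathbb R$, so that $A_\tau(f)=\inf_{g\in\mathcal E_\tau}\|f-g\|$. Let $\mathcal B_\tau$ consist of its members that are bounded on $\mathbb R$. Equivalently, these are the real bounded functions with Fourier transform supported in $[-\tau,\tau]$. Every $g\in\mathcal B_\tau$ satisfies (see [3])
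$$g'\in\mathcal B_\tau,\qquad \|g'\|\le\tau\|g\|,\qquad |g(x+iy)|\le\|g\|e^{\tau|y|}.\tag{4}$$
By (4) and Montel's theorem, $A_\tau(f)$ is attained when $f$ is bounded.

### 3.1 General Bounds

Let $p_k$ be the polynomial of degree less than $k$ that interpolates $f$ at $X_1,\dots,X_k$, with multiplicities. We write $f[x_0,\dots,x_j]$ for divided differences and $\mu^{\{j\}}$ for the node $\mu$ repeated $j$ times. Recall that $f[x_0,\dots,x_j]=f^{(j)}(\xi)/j!$ for some $\xi$ in the convex hull of the nodes, and that
$$f(x)-p_k(x)=f[X_1,\dots,X_k,x]\prod_{i=1}^k(x-X_i).\tag{5}$$

**Theorem 1.** *Let $f\in C^{2k}(I)$ for an open interval $I$, and let $X$ be integrable with values in $I$. Assume that $f[X_1,\dots,X_j,\mu^{\{k+1-j\}}]\prod_{i\le j}(X_i-\mu)$ is integrable for $1\le j\le k$, as is the case when $f^{(k)}$ is bounded. Then*
$$(-1)^k\big(f(\mu)-\mathbb E\{p_k(\mu)\}\big)=\mathbb E\Big\{f[X_1,\dots,X_k,\mu^{\{k+1\}}]\prod_{i=1}^k(X_i-\mu)^2\Big\}.$$
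*This quantity is nonnegative if $f^{(2k)}\ge0$. If $X$ has finite variance and $a\le f^{(2k)}\le b$, it lies between $a(\operatorname{var}X)^k/(2k)!$ and $b(\operatorname{var}X)^k/(2k)!$.*

*Proof.* Let $S_i$ substitute $\mu$ for $x_i$. The recursion for divided differences gives
$$\prod_{i=1}^k(1-S_i)\,f[x_1,\dots,x_k,\mu]=f[x_1,\dots,x_k,\mu^{\{k+1\}}]\prod_{i=1}^k(x_i-\mu).$$
Expand the left side, multiply both sides by $\prod_i(x_i-\mu)$, put $x_i=X_i$ and take expectations. A term containing $S_i$ has the independent centered factor $X_i-\mu$, so its expectation vanishes. By (5), the remaining term is $(-1)^k(f(\mu)-p_k(\mu))$. ∎

For $k=1$ this is Jensen's inequality with Hölder's remainder. The condition $f^{(2k)}\ge0$ is the one in [17, Theorem 2]. For $f(x)=x^{2k}$, the bounds there have error $\mathbb E(X-\mu)^{2k}$, while the error here is $(\operatorname{var}X)^k$.

To turn $p_k(\mu)$ into a statistic, let $n\ge2k-1$. There is a unique symmetric function of $n-k$ variables, affine in each, that equals $p_k$ on the diagonal. Denote its value at $(X_{k+1},\dots,X_n)$ by $T_{k,n}f$. With $e_j$ the elementary symmetric polynomials, uniqueness gives
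$$T_{k,n}f=\sum_{j<k}\frac{p_k^{(j)}(\mu)}{j!}V_j,\qquad V_j=\frac{e_j(X_{k+1}-\mu,\dots,X_n-\mu)}{\binom{n-k}{j}}.\tag{6}$$
Its conditional mean given $X_1,\dots,X_k$ is $p_k(\mu)$. If the variance is finite, the U-statistics $V_j$ are orthogonal, with $\mathbb EV_j^2=(\operatorname{var}X)^j/\binom{n-k}{j}$ (cf. [8]).

**Lemma 1.** *Let $g$ be smooth, with $\|g^{(j)}\|\le B\tau^j$ for all $j\ge k$. For every integrable $X$, the statistic $T=T_{k,n}g$ is integrable and*
$$|\mathbb ET-g(\mu)|\le B(\tau\,\mathbb E|X-\mu|)^k/k!.\tag{7}$$
*If the derivative bound holds for all $j\ge1$, $\operatorname{var}X\le\sigma^2$, $n>2k$ and $\lambda=\tau^2\sigma^2/(n-2k)$, then*
$$\|T-g(\mu)\|_{L^2}\le B\big(e^{\lambda/2}+e^{-k+e\tau\sigma+e^2\lambda/2}\big).\tag{8}$$

*Proof.* Put $\rho=g-p_k$. Differentiating (5) gives, for $j<k$,
$$\frac{\rho^{(j)}(\mu)}{j!}=\sum_{i=0}^je_{k-i}(\mu-X_1,\dots,\mu-X_k)\,g[X_1,\dots,X_k,\mu^{\{j-i+1\}}].$$
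The divided difference is at most $B\tau^{k+j-i}/(k+j-i)!$ in absolute value. This proves integrability, and $j=0$ gives (7).

The factor $e_{k-i}$ has $L^2$ norm at most $\binom ki\sigma^{k-i}$. Since $k!\,j!\le i!\,(k+j-i)!$, we obtain
$$\|\rho^{(j)}(\mu)\|_{L^2}\le B\tau^j\sum_{l\ge k-j}\frac{(\tau\sigma)^l}{l!}\le B(e\tau)^je^{-k+e\tau\sigma}.$$
By (6),
$$T-g(\mu)=\sum_{1\le j<k}\frac{g^{(j)}(\mu)}{j!}V_j-\sum_{0\le j<k}\frac{\rho^{(j)}(\mu)}{j!}V_j.$$
Each sum has orthogonal terms, and $\mathbb EV_j^2\le j!\,\sigma^{2j}/(n-2k)^j$. Summing the two exponential series gives (8). ∎

### 3.2 Optimal Bounds

We call $f\colon\mathbb R\to\mathbb R$ *admissible* if $f=f_1+f_2$, where $f_1$ is bounded and Borel, and $f_2^{(r-1)}$ is Lipschitz for some $r\ge1$. Bounded Borel functions, Lipschitz functions and all powers $|x|^\alpha$ with $\alpha>0$ are admissible.

**Theorem 2.** *Let $f$ be admissible, $\varepsilon\in(0,1)$ and $S\ge1$. There are $c,C>0$ such that the following holds for $n\ge C$.*

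*(a) There is one $n$-sample bracket such that, for all $\sigma\in[1/S,S]$ and all $X$ with $\operatorname{var}X\le\sigma^2$,*
$$\mathbb E(U-L)\le2A_{(1-\varepsilon)n/\sigma}(f)+Ce^{-cn}.$$
*If $f$ is bounded, its midpoint has second moment at most $e^{Cn}$ for these $X$.*

*(b) For every $n$-sample bracket and every $\sigma\in[1/S,S]$, the supremum of the width over distributions on the sets $\{a-\sigma,a+\sigma\}$, $a\in\mathbb R$, is at least*
$$2A_{(1+\varepsilon)n/\sigma}(f)-Ce^{-cn}.$$

*The constants are uniform over $\|f\|\le1$ and over $1$-Lipschitz $f$.*

We need two lemmas. The first reaches the frequency limit on a finite set of values.

**Lemma 2.** *Let $\mathcal Y=\{y_1,\dots,y_d\}\subset[-M,M]$ with $d=2l+2\ge4$, let $0<\eta<1/3$, and let $S\ge1$. There are $c,C>0$ with the following property. For $m\ge C$ there is a linear map $Q$ from bounded continuous functions on $\mathbb R$ to functions on $\mathcal Y^m$ such that, when $Qg$ is evaluated at $m$ independent copies of any $\mathcal Y$-valued $Y$:*

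*(i) $|Qg|\le e^{Cm}\|g\|$ and $|\mathbb EQg|\le m^C\|g\|$;*

*(ii) $|\mathbb EQg-g(\mathbb EY)|\le e^{-cm}\|g\|$ whenever $g\in\mathcal B_\tau$, $\tau\le Sm$ and $\tau\sqrt{\operatorname{var}Y}\le(1-3\eta)m$.*

*Proof.* Put $w=\lfloor\eta m\rfloor$ and $J=m-w-l$, so that $J\ge(1-2\eta)m$ for large $m$. Define
$$q(\theta)=\sum_{|j|\le J+l}\frac{(-2)^lj^{2l}}{(2l)!}e^{ij\theta},\qquad K(\theta)=(1-\cos\theta)^lq(\theta).$$
Multiplication by $1-\cos\theta$ acts on Fourier coefficients as $-\frac12$ times the central second difference. Hence the coefficients of $K$ equal $1$ for $|j|\le J$, and the absolute values of all its coefficients sum to at most $m^C$.

The even trigonometric polynomial $q(\theta)\cos^{2w}(\theta/2)$ has degree at most $m$. It therefore equals $\Psi(\cos^2(\theta/2))$ for a polynomial $\Psi$ of degree at most $m$. Expansion in Chebyshev polynomials shows that the absolute coefficients of $\Psi$ sum to at most $e^{Cm}$.

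Let $\xi$ be uniform on the unit sphere of $\mathbb R^d$, let $D=\operatorname{diag}(y_1,\dots,y_d)$, and let $\gamma$ be the mean of $(1-\cos\theta)^l$ over a period. Set
$$F(u)=\gamma\,\mathbb E\big\{\Psi(\langle u,\xi\rangle^2)\,g(\langle\xi,D\xi\rangle)\big\}.$$
This polynomial has degree at most $2m$ and is even in each coordinate. It is thus a polynomial of degree at most $m$ in $\pi_i=u_i^2$, and its absolute coefficients sum to at most $e^{Cm}\|g\|$. Define $Qg$ by replacing each monomial $\pi_{i_1}\cdots\pi_{i_s}$, $i_1\le\dots\le i_s$, with the indicator of $\{Y_1=y_{i_1},\dots,Y_s=y_{i_s}\}$. The first bound in (i) follows, and $\mathbb EQg=F(u)$ for $u_i=\sqrt{P(Y=y_i)}$.

For this unit vector $u$, write $\xi=u\cos(\theta/2)+v\sin(\theta/2)$. Here $v$ is a uniform unit vector orthogonal to $u$, and $\theta$ is independent of $v$ with density $(1-\cos\theta)^l/(2\pi\gamma)$ on $[0,2\pi]$. With $\nu=\mathbb EY=\langle u,Du\rangle$,
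$$\langle\xi,D\xi\rangle=\nu+b\sin\theta+a(1-\cos\theta),$$
where $a=(\langle v,Dv\rangle-\nu)/2$ and $b=\langle v,(D-\nu)u\rangle$. We have $|a|\le M$, and the Cauchy–Schwarz inequality gives $|b|\le\sqrt{\operatorname{var}Y}$. Thus
$$F(u)=\mathbb E_v\,\frac1{2\pi}\int_0^{2\pi}KH_v\,d\theta,\qquad H_v(\theta)=\cos^{2w}(\theta/2)\,g\big(\nu+b\sin\theta+a(1-\cos\theta)\big).$$
This completes (i). The Fourier coefficients $h_{v,j}$ of $H_v$ sum to $H_v(0)=g(\nu)$, so in the setting of (ii),
$$|F(u)-g(\nu)|\le m^C\sup_v\sum_{|j|>J}|h_{v,j}|.\tag{9}$$

Let $0<t\le1$ and $s=|\sin(\theta/2)|$. At $\theta\pm it$, the argument of $g$ has imaginary part at most $(|b|+2Ms)\sinh t$ in absolute value. Also $|\cos((\theta\pm it)/2)|^2=1-s^2+\sinh^2(t/2)$. By (4),
$$|H_v(\theta\pm it)|\le\|g\|\exp\big(\tau|b|\sinh t+2\tau Ms\sinh t-ws^2+w\sinh^2(t/2)\big).$$
The two terms containing $s$ sum to at most $\tau^2M^2\sinh^2t/w$. The exponent is therefore at most $(1-3\eta)mt+C_1mt^2$, with $C_1\ge1$ depending only on $M,S,\eta$. Shifting the contour in the integral for $h_{v,j}$ gives
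$$\sum_{|j|>J}|h_{v,j}|\le\frac{2\|g\|}{1-e^{-t}}\exp(-\eta mt+C_1mt^2).$$
Take $t=\eta/(2C_1)$ and use (9). ∎

The second lemma joins local polynomial approximants into one entire function. Define
$$E_{n,\sigma}(f)=\sup_{a\in\mathbb R}\ \inf_{\deg p\le n}\ \sup_{|x-a|\le\sigma}|f(x)-p(x)|.$$
For $b\ge1$, choose $\Gamma_b$ so that $\hat\Gamma_b$ is real, smooth and even, equals $1$ on $[-b,b]$, and vanishes outside $[-b-1,b+1]$. We take $\hat\Gamma_b$ and its first two derivatives bounded uniformly in $b$. If $h$ is continuous and $(1+x^2)h$ is integrable, Fourier inversion gives
$$|h(x)-(h*\Gamma_b)(x)|\le\frac C{1+x^2}\sum_{j=0}^2\int_{|\xi|\ge b}|\hat h^{(j)}(\xi)|\,d\xi.\tag{10}$$

**Lemma 3.** *For $\varepsilon\in(0,1)$ there are $c,C>0$ such that, for all bounded Borel $f$, $n\ge1$ and $\sigma>0$,*
$$A_{(1+\varepsilon)n/\sigma}(f)\le E_{n,\sigma}(f)+Ce^{-cn}\|f\|.$$

*Proof.* We may assume $\sigma=\|f\|=1$ and $n\ge2/\varepsilon$. Enumerate the polynomials of degree at most $n$ with rational coefficients. Let $P_a$ be the first one within $E_{n,1}(f)+e^{-n}$ of $f$ on $(a-1,a+1)$. For a fixed polynomial the error is lower semicontinuous in $a$, so this choice is measurable. Moreover, $|P_a|\le3$ on $[a-1,a+1]$.

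Put $\tau=(1+\varepsilon/2)n$, $t=\sqrt\varepsilon/5$ and $\ell=\lceil\tau t\rceil+1$. Let $w$ be the probability density proportional to $(1-x^2)_+^\ell$; its normalizing factor is at most $\ell$. Set
$$h_a(x)=w(x)P_a(a+x),\qquad F(x)=\int h_a(x-a)\,da=\int w(x-a)P_a(x)\,da.$$
Then $\|F-f\|\le E_{n,1}(f)+e^{-n}$.

To estimate $\hat h_a^{(j)}(\xi)$ for $\xi>0$, deform $[-1,1]$ into the curve $z=x-itu$, where $u=1-x^2$. On this curve,
$$|e^{-i\xi z}|=e^{-\xi tu},\qquad |1-z^2|=u\,|1+t^2u+2ixt|\le ue^{3t^2}.$$
Write $z=\cos(\vartheta+iG)$ with $G\ge0$. Then $\sin^2\vartheta\ge u$ and $|\sin\vartheta|\sinh G=tu$, so $G\le t$. Applying (4) to $P_a(a+\cos(\cdot))$ gives $|P_a(a+z)|\le3e^{nt}$. Hence, for $j\le2$,
$$\int_\tau^\infty|\hat h_a^{(j)}|\le\frac{C\ell}{t}e^{nt+3\ell t^2}\int_{-1}^1u^{\ell-1}e^{-\tau tu}\,dx\le\frac{C\ell}te^{-(\tau-n)t+3\ell t^2}\le Ce^{-cn}.$$
Here we used that $u^{\ell-1}e^{-\tau tu}$ increases on $[0,1]$ and that $3\ell t^2\le\varepsilon nt/4+6$. Negative frequencies are treated by conjugation.

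Apply (10) to $h_a$ and integrate over $a$. This gives $\|F-F*\Gamma_\tau\|\le Ce^{-cn}$. Since $F*\Gamma_\tau\in\mathcal B_{\tau+1}$ and $\tau+1\le(1+\varepsilon)n$, the lemma follows. ∎

*Proof of Theorem 2.* **Step 1: reduction to bounded functions.** Fix a real Schwartz function $\kappa$ such that $\hat\kappa$ is supported in $[-1,1]$ and equals $1$ near $0$. Put $g_0=f_2*\kappa$. The function $\kappa$ has integral $1$ and vanishing higher moments, so Taylor's formula shows that $f-g_0$ is bounded. Also $g_0^{(r)}\in\mathcal B_1$. Thus $A_\tau(f)=A_\tau(f-g_0)$ for $\tau\ge1$, and $\|g_0^{(j)}\|\le B:=\|g_0^{(r)}\|$ for $j\ge r$.

Let $k=\lfloor n/2\rfloor\ge r$. By (7) and the inequality $\mathbb E|X-\mu|\le\mathbb E|X_1-X_2|$, the statistics
$$T_{k,n}g_0\pm\frac B{k!}\prod_{i=1}^k|X_{2i}-X_{2i-1}|$$
form a bracket for $g_0$. When $\operatorname{var}X\le S^2$, its width is at most $2B(\sqrt2S)^k/k!\le Ce^{-n}$. Brackets can be negated, and they can be added using the same sample. It therefore suffices to prove both parts for $\|f\|\le1$. For $1$-Lipschitz $f$, both $B$ and $\|f-g_0\|$ are bounded by absolute constants, which gives the stated uniformity.

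**Step 2: construction.** Set
$$\eta=\varepsilon/16,\qquad\delta=\eta/(30S),\qquad M=17S^2/\delta,\qquad k=\lfloor\eta n\rfloor.$$
Let $\mathcal Y$ be an equally spaced grid from $-M$ to $M$, with an even number of points and spacing at most $\delta$. Split the sample into four blocks of sizes $8k+1$, $2k$, $k$ and $m=n-11k-1$. For large $n$ we have $m\ge(1-12\eta)n$.

Let $\tilde X$ be the median of the first block. For every other draw, write
$$X_i=\tilde X+Y_i+Z_i,$$
where $Y_i$ is the grid point nearest to $X_i-\tilde X$, with ties broken upwards. Conditionally on $\tilde X$, put $\nu=\mathbb EY$, $s^2=\operatorname{var}Y$, $z=\mathbb EZ$ and $\zeta=\mathbb E|Z|$. Then
$$\mu=\tilde X+\nu+z,\qquad |Z|\le\delta+(|X-\tilde X|-M)_+.\tag{11}$$

Divide the second block into $k$ pairs, and let $\hat v$ be the average of $(Y-Y')^2/2$ over them. Put
$$\tau=\frac{(1-3\eta)m}{\max\{\sqrt{\hat v}+\delta,\ 1/S\}}\le Sm.$$
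For each of the finitely many values of $\tau$, fix $g\in\mathcal B_\tau$ with $\|f-g\|=A_\tau(f)$. Then $\|g\|\le2$. By Hoeffding's inequality, the event $\mathcal G=\{|\hat v-s^2|\le\delta^2\}$ satisfies
$$P(\mathcal G^c\mid\tilde X)\le2e^{-k\delta^4/(2M^4)}\tag{12}$$
for every distribution of $X$. On $\mathcal G$ we have $s\le\sqrt{\hat v}+\delta\le s+2\delta$, and hence $\tau s\le(1-3\eta)m$.

Label the residuals of the third block $Z_1,\dots,Z_k$ and define
$$G(x)=\sum_{j<k}\frac{g^{(j)}(\tilde X+x)}{j!}Z_1\cdots Z_j.$$
Let $T$ be $QG$ from Lemma 2, evaluated at the $Y_i$ of the fourth block.

**Step 3: validity for every integrable $X$.** Condition on the first two blocks. By linearity, the mean of $T$ equals that of $Q\bar G$, where
$$\bar G(x)=\sum_{j<k}g^{(j)}(\tilde X+x)\frac{z^j}{j!}\in\mathcal B_\tau.$$
Put $R=(Sn\zeta)^k/k!$, which depends only on $\tilde X$. Taylor's formula and (4) give $\|\bar G-g(\tilde X+z+\cdot)\|\le2R$. Consequently,
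$$\|\bar G\|\le2(1+R),\qquad|\bar G(\nu)-f(\mu)|\le A_\tau(f)+2R.$$
Apply Lemma 2(ii) on $\mathcal G$ and Lemma 2(i) on $\mathcal G^c$, and average over the second block. The factor $m^C$ is absorbed by (12). For some $c_0>0$ and all large $n$, independently of the distribution,
$$|\mathbb E(T\mid\tilde X)-f(\mu)|\le\mathbb E(A_\tau(f)\mid\tilde X)+e^{-c_0n}+3R.$$
The right side is the conditional mean of the statistic
$$\Delta=A_\tau(f)+e^{-c_0n}+3\frac{(Sn)^k}{k!}|Z_1\cdots Z_k|.$$
Thus $(T-\Delta,T+\Delta)$ is a bracket, once integrability is checked.

If $|\tilde X-\mu|>t$, at least $4k+1$ draws of the first block are farther than $t$ from $\mu$. A union bound and Markov's inequality give
$$P(|\tilde X-\mu|>t)\le(4\,\mathbb E|X-\mu|/t)^{4k}.\tag{13}$$
Since $\zeta\le1+\mathbb E|X-\mu|+|\tilde X-\mu|$, it follows that $\mathbb E\zeta^k<\infty$. So $\Delta$ is integrable. The same holds for $T$, because Lemma 2(i) gives
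$$|T|\le2e^{Cn}\sum_{j<k}\frac{(Sn)^j}{j!}|Z_1\cdots Z_j|.\tag{14}$$

**Step 4: width.** Suppose $\operatorname{var}X\le\sigma^2$ with $\sigma\in[1/S,S]$. Clipping does not increase variance, and $Y$ is within $\delta$ of $X-\tilde X$ clipped to $[-M,M]$. Hence $s\le\sigma+\delta$. On $\mathcal G$ we therefore have
$$\tau\ge\frac{(1-3\eta)(1-12\eta)n}{\sigma+3\delta}\ge(1-\varepsilon)\frac n\sigma.$$
Since $A_\tau(f)\le1$, (12) gives $\mathbb EA_\tau(f)\le A_{(1-\varepsilon)n/\sigma}(f)+Ce^{-cn}$.

By (13), $\mathbb E|\tilde X-\mu|^{2k}\le2(4S)^{2k}$. From (11) and the inequality $(x-M/2)_+\le x^2/(2M)$,
$$\zeta\le\delta+\frac{S^2+|\tilde X-\mu|^2}{2M},\qquad\text{so}\qquad\|\zeta\|_{L^k}\le\delta+\frac{17S^2}M=2\delta.$$
As $k\ge\eta n/2$, we get $\mathbb ER\le(4e\delta S/\eta)^k\le e^{-k}$. This proves the bound on the width $2\mathbb E\Delta$.

The conditional $L^2$ norm of $Z$ is at most $1+S+|\tilde X-\mu|$, whose $L^{2k}$ norm is at most $10S$. By (14), $\|T\|_{L^2}\le2e^{Cn}e^{Sn}(10S)^k$. This completes (a).

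**Step 5: the converse.** For distributions on $\{a-\sigma,a+\sigma\}$, the expectation of $(L+U)/2$ is a polynomial of degree at most $n$ in $\mu\in[a-\sigma,a+\sigma]$. By (2), it differs from $f(\mu)$ by at most half the width. The supremum in (b) is thus at least $2E_{n,\sigma}(f)$, and Lemma 3 applies. ∎

**Corollary 1.** *Let $f$ be admissible, and let $A_\tau(f)$ be positive and regularly varying as $\tau\to\infty$. Then $\mathcal W_n(f,\sigma)\sim2A_{n/\sigma}(f)$ for every $\sigma>0$. One sequence of brackets attains this width for all $\sigma$ simultaneously.*

*Proof.* The terms $Ce^{-cn}$ are negligible. The ratios $A_{(1\pm\varepsilon)\tau}(f)/A_\tau(f)$ have limits that tend to $1$ as $\varepsilon\to0$. For the last assertion, use the bracket with $\varepsilon=1/(j+1)$ and $S=j$ for $n_j\le n<n_{j+1}$, where $n_j$ increases sufficiently fast. ∎

### 3.3 Bounds for Logarithmic Function

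The logarithm is not admissible, but the statistics of Subsection 3.1 apply to it directly.

**Corollary 2.** *Let $X>0$ and $r=\mathbb EX\,\mathbb EX^{-1}-1<\infty$. For $n\ge2k-1$,*
$$0\le(-1)^{k-1}\big(\log\mathbb EX-\mathbb E\{T_{k,n}\log\}\big)\le r^k/k.$$

*Proof.* For $j\ge1$ we have $\log[x_0,\dots,x_j]=(-1)^{j-1}\int_0^\infty\prod_i(s+x_i)^{-1}ds$. By Hölder's inequality, the integral is at most $\prod_ix_i^{-j/(j+1)}$. So the Newton form of $p_k$ has integrable coefficients, and Fubini's theorem applies in (5). The middle expression equals $\int_0^\infty r(s)^k(s+\mu)^{-1}ds$, where
$$r(s)=\mathbb E\frac{\mu-X}{s+X}=\mathbb E\frac{(X-\mu)^2}{(s+X)(s+\mu)}\in\Big[0,\frac{r\mu}{s+\mu}\Big].$$
Integration gives the claim. ∎

The case $k=1$ is the first order bound of [21]. If $\log X$ is normal with standard deviation $0.3$, the threshold used in the experiments of [17], then $r<0.095$. The orders $k=4$ and $k=5$ then enclose $\log\mathbb EX$ within $2.2\cdot10^{-5}$ using nine draws, while the gap itself is $0.045$.

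## 4 Applications

### 4.1 Examples for Oscillating and Nonsmooth Functions

**Bounds for Cosine Function.** Let $f(x)=\cos\omega x$. Then $A_\tau(f)=0$ for $\tau\ge\omega$, and $A_\tau(f)=1$ for $\tau<\omega$. Indeed, an approximant with error below $1$ has real zeros of density at least $\omega/\pi$, which (4) and Jensen's formula exclude when $\tau<\omega$. By Theorem 2, the optimal width is exponentially small if $\omega\sigma\le(1-\varepsilon)n$. It is exponentially close to the trivial value $2$ if $\omega\sigma>(1+\varepsilon)n$.

**Bounds for Power Function.** By scaling, $A_\tau(|x|^\alpha)=\beta_\alpha\tau^{-\alpha}$. Bernstein proved that $\beta_\alpha$ is the limit of $n^\alpha$ times the error of best approximation of $|x|^\alpha$ on $[-1,1]$ by polynomials of degree $n$. It is positive unless $\alpha$ is an even integer [2, 23], and $\beta:=\beta_1=0.28016\ldots$ [24]. For such $\alpha$, Corollary 1 gives
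$$\mathcal W_n(|x|^\alpha,\sigma)\sim2\beta_\alpha(\sigma/n)^\alpha.$$
In comparison, the sample mean bound $\mathbb E|\overline X|$ exceeds $|\mu|$ by $\sigma\sqrt{2/(\pi n)}$ for centered normal $X$.

The identity $\max(a,b)=(a+b+|a-b|)/2$ gives a further consequence. The larger of two means can be bracketed from $n$ paired draws with optimal width $(\beta+o(1))\sigma/n$, where $\sigma^2$ bounds the variance of the difference.

**Bounds for Lipschitz Function.** The Favard–Krein theorem [1] states that the supremum of $A_\tau(f)$ over $1$-Lipschitz $f$ is $\pi/(2\tau)$. The constants in Theorem 2 are uniform over this class, so
$$\sup_{f\ 1\text{-Lipschitz}}\mathcal W_n(f,\sigma)\sim\pi\sigma/n.$$

### 4.2 Estimation of Averages over a Dataset

In applications, expectations are replaced by averages over data points, so the variance of the statistics matters. Consider $N$ arbitrary distributions with means $\mu_i$ and variances at most $\sigma^2$. We observe $n$ draws from each, all independent. Let $\mathcal R(f)$ be the minimax root mean squared error for estimating
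$$\Phi_f=\frac1N\sum_{i=1}^Nf(\mu_i).$$

**Theorem 3.** *Let $n,N\to\infty$ with $(\log N)/n\to0$ or $(\log N)/n\to\infty$, and put $\tau=\min\{n,\sqrt{n\log N}\}/\sigma$. For every $\varepsilon\in(0,1)$, uniformly over $1$-Lipschitz $f$,*
$$A_{(1+\varepsilon)\tau}(f)-o(1/\tau)\le\mathcal R(f)\le A_{(1-\varepsilon)\tau}(f)+o(1/\tau).$$
*In particular, $\mathcal R(|x|)\sim\beta/\tau$ and $\sup_f\mathcal R(f)\sim\pi/(2\tau)$.*

*Proof.* Rescale so that $\sigma=1$. We use three preliminary facts.

First, estimators can be added and negated, so $|\mathcal R(f)-\mathcal R(f-g)|\le\mathcal R(g)$.

Second, $f*(\omega\kappa(\omega\,\cdot))\in\mathcal E_\omega$ is within $C/\omega$ of $f$ and has derivative bounded by $C$. Add to it a best approximant of the bounded remainder. By (4), the resulting $g_\omega\in\mathcal E_\omega$ satisfies
$$\|f-g_\omega\|=A_\omega(f)\le C/\omega,\qquad\|g_\omega^{(j)}\|\le C\omega^{j-1}\quad(j\ge1).\tag{15}$$

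Third, suppose that two priors give data distributions within total variation $\delta$. Suppose also that under them the target has means differing by $2A$ and standard deviations at most $s$. Then the minimax error is at least
$$A\sqrt{1-\delta}-s.\tag{16}$$
Indeed, the squared distances from any estimate to the two means sum to at least $2A^2$. Integrate this against the minimum of the two data distributions and apply the triangle inequality.

**Case $\log N=o(n)$.** Put $\omega=(1-\varepsilon)\tau$ and $k=\lfloor\varepsilon n/4\rfloor$. Apply Lemma 1 to $g_\omega$ with $B=C/\omega$. Here $\omega=o(k)$ and $\lambda\le(1-\varepsilon)\log N=o(k)$. So $T_{k,n}g_\omega$ has bias $o(1/\tau)$ and standard deviation $O(N^{(1-\varepsilon)/2}/\tau)$. Averaging over the $N$ distributions gives $\mathcal R(g_\omega)=o(1/\tau)$, and the upper bound follows.

For the lower bound we may replace $f$ by $h=f-g_\omega$, which satisfies $\|h\|\le C/\tau$. Put $\omega'=(1+\varepsilon)\tau$, so that $A_{\omega'}(h)=A_{\omega'}(f)$. The space $\mathcal B_{\omega'}$ is weak-$*$ closed in $L^\infty$. By duality there is a real $\psi$ with
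$$\int|\psi|=1,\qquad\hat\psi=0\ \text{on }[-\omega',\omega'],\qquad\int h\psi\ge A_{\omega'}(f)-\frac1{N\tau}.$$
Since $\int\psi=0$, the functions $2\psi_+$ and $2\psi_-$ are probability densities.

Take normal observations with variance $1$. The sample means are sufficient, and their noise has the $\text{Normal}(0,1/n)$ density $\phi$. Let $\rho$ be the Cauchy density with scale $n^{-1/2}$. Apply (10) to the standard normal density with $b=(1+\varepsilon)\sqrt{\log N}-1$, and rescale. For large $N$ this gives $\phi=\phi_0+\phi_1$, where $\hat\phi_0$ is supported in $[-\omega',\omega']$ and
$$|\phi_1|\le Cb^2e^{-b^2/2}\rho\le N^{-(1+\varepsilon)/2}\rho.$$

Put $\eta=N^{-\varepsilon/2}$ and draw the $\mu_i$ independently from one of the densities
$$\pi_\pm=2(1-\eta)\psi_\pm+\eta\,|\psi|*\rho.$$
We have $\psi*\phi_0=0$ and $\rho*\phi\ge c\rho$. Hence the marginals $m_\pm=\pi_\pm*\phi$ satisfy
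$$|m_+-m_-|\le2N^{-(1+\varepsilon)/2}\,|\psi|*\rho,\qquad m_-\ge c\eta\,|\psi|*\rho.$$
It follows that $\chi^2(m_+,m_-)\le CN^{-1-\varepsilon/2}$, so the total variation between the $N$-fold products tends to $0$. The prior means of $\Phi_h$ differ by $2(1-\eta)\int h\psi$, and its standard deviations are at most $C/(\tau\sqrt N)$. Now (16) gives the lower bound.

**Case $n=o(\log N)$.** Lemma 1 with $k=\lfloor n/4\rfloor$ gives $\mathcal R(g_1)\le C/k!+C/\sqrt N=o(1/n)$. We may therefore replace $f$ by $h=f-g_1$, where $\|h\|\le C$. The midpoint in Theorem 2(a) has bias at most $A_{(1-\varepsilon)n}(f)+Ce^{-cn}$. Its average over the $N$ distributions has standard deviation at most $e^{Cn}/\sqrt N=o(1/n)$. This proves the upper bound.

By Lemma 3, on some interval $[a-1,a+1]$ the error of best approximation of $h$ by polynomials of degree $n$ is at least $A_{(1+\varepsilon)n}(f)-Ce^{-cn}$. By duality, there are two probability measures on this interval with equal first $n$ moments, whose integrals of $h$ differ by twice that error. Use them as independent priors for the means of distributions on $\{a-1,a+1\}$. The two data distributions coincide, and (16) applies with $\delta=0$ and $s\le C/\sqrt N$. ∎

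Cai and Low [5] found the exact minimax constant for the $\ell_1$ norm of bounded normal means. For unrestricted means they obtained the order $1/\log N$, with the lower bound $(4\beta^2/(9e^2)+o(1))/\log N$. The preceding proof identifies the constant.

**Corollary 3.** *For independent $Y_i\sim\text{Normal}(\mu_i,1)$,*
$$\inf_{\hat\Phi}\ \sup_{\mu\in\mathbb R^N}\mathbb E\Big(\hat\Phi-\frac1N\sum_{i=1}^N|\mu_i|\Big)^2=\frac{\beta^2+o(1)}{\log N}.$$

*Proof.* Repeat the first case with $n=1$ and $\tau=\sqrt{\log N}$. Only the estimator of $g_\omega(\mu)$ changes. As in [15], use $\mathbb E_Z\,g_\omega(Y+iZ)$, where $Z$ is standard normal. Its Hermite expansion is $\sum_jg_\omega^{(j)}(\mu)\mathrm{He}_j(Y-\mu)/j!$. It is therefore unbiased, and by (15) its variance is at most $C\omega^{-2}e^{\omega^2}\le C\omega^{-2}N^{1-\varepsilon}$. Finally, let $\varepsilon\to0$. ∎

## 5 Conclusions

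We showed that the tightest $n$-sample bounds for Jensen's gap under a variance constraint are determined by approximation with entire functions of type $n/\sigma$. The classical constants of that theory become exact constants for Jensen's gap. When the bounds are averaged over $N$ data points with $\log N=o(n)$, the frequency limit falls to $\sqrt{n\log N}/\sigma$, and interpolation at random nodes attains it.

**Limitations.** Brackets hold in expectation and are not confidence intervals. Those of Theorem 2 have large constants and may have exponentially large variance. Exponential variance cannot be avoided in general: by Theorem 3, no statistic for $|\mu|$ has both bias $O(1/n)$ and variance $e^{o(n)}$ uniformly over a variance class. Because of its remainder, (3) does not give the exact exponential rate for analytic functions, and we prove no optimality statement for the logarithm. Vector-valued $X$ and the regime $\log N\asymp n$ are not treated. We report no experiments.
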